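\documentclass[11pt]{article}

\usepackage[a4paper,margin=30mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\N}{\mathbb N}
\newcommand{\Nzero}{\mathbb N_0}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\bl}{\boldsymbol\ell}
\newcommand{\bk}{\boldsymbol k}
\newcommand{\br}{\boldsymbol r}
\newcommand{\HH}{\mathcal H}
\newcommand{\IN}{\widehat I_N}

\title{A short proof of the variance bound for\\ higher order scrambled nets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dick proved that an order-$d$ scrambled digital $(t,m,ds)$-net with $N$ points
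integrates functions of mixed Sobolev smoothness $\alpha$ with variance
$O(N^{-2\min(\alpha,d)-1}(\log N)^{ds-1})$ (\emph{Annals of Statistics}
\textbf{39} (2011), with an erratum of August 2026).  We give a short,
self-contained proof of this theorem, with the same dependence on $m$ and $t$.
The scrambling is handled by averaging over a single permutation, and the
smoothness by integration by parts.  Walsh functions, formulas for gain
coefficients and finite differences are not needed.  The proof covers all nets,
digital or not, in every integer base.  A supplementary argument shows that the
logarithmic factor can be dropped when $d>\alpha$.
\end{abstract}

\section{Scope of the note}

The result to be proved is Theorem~6.2 of the erratum \cite{Dick2026}, which
replaces Theorem~10 of \cite{Dick2011}.  It appears below as
Theorem~\ref{thm:main}.  The proof in \cite{Dick2026} is the only complete one
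known to us.  We keep its plan of splitting the integrand into orthogonal
blocks, and simplify each of its three steps.
\begin{enumerate}[label=(\roman*),leftmargin=2.2em]
\item The covariance formula for scrambled Walsh functions, the exact variance
identity, and the gain bound imported from \cite[Lemma~8]{Dick2011} are replaced
by Lemma~\ref{lem:variance}.  We show that most covariances vanish and bound the
others by Cauchy--Schwarz.
\item The decay of the blocks is obtained in \cite[Section~5]{Dick2026} from
Walsh kernels, inclusion--exclusion over interlaced cells, and mixed finite
differences.  Here we test the integrand against its own block and integrate by
parts (Lemmas~\ref{lem:parts} and~\ref{lem:decay}).  This is the main saving.
\item The separate summations for $d\le\alpha$ and $d>\alpha$ become one series.
\end{enumerate}
The proof is complete at the end of Section~\ref{sec:main} and relies on none
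of the cited papers.  Section~\ref{sec:nolog} contains the supplement.

Several ideas come from earlier work.  Up to interlacing, the blocks are those
of Owen's Haar analysis \cite{Owen1997}, and their norms are the numbers
$\sigma_{d,\bl,s}(f)$ of \cite{Dick2026}.  Lemma~\ref{lem:variance} is, with a
different constant, a result of Owen \cite{Owen1997,Owen1998}; see
\cite{GodaSuzuki} for sharper constants for digital nets.  The closest
precedent for Lemma~\ref{lem:parts} is due to Suzuki and Yoshiki
\cite[Section~2]{SuzukiYoshiki}.  Following work of Dick \cite{Dick2008} and
Yoshiki \cite{Yoshiki}, they bound a single Walsh coefficient by integrating by
parts against the antiderivatives of a Walsh function.  Adding such bounds over
a block loses too much: for $s=d=\alpha=1$ it gives a block norm of order
$b^{-\ell/2}$ at level $\ell$, whereas $b^{-\ell}$ is required.  Our observation
is that the integration by parts needs only cancellation in certain digits, so
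it applies in $L_2$ to a whole block at once.

We fix integers $b\ge2$, $s,d,\alpha,m\ge1$ and $0\le t\le m$, and write
\[
 N:=b^m,\qquad M:=m-t,\qquad \rho:=\min(\alpha,d).
\]
The norm and inner product of $L_2([0,1]^s)$ are $\norm\cdot$ and
$\langle\cdot,\cdot\rangle$, the integral of $f$ is $I(f)$, and $\abs{\bl}$ is
the sum of the entries of a multi-index $\bl$.  Functions are real valued; a
complex integrand is treated through its real and imaginary parts.  Base-$b$
expansions ending in an infinite string of digits $b-1$ are excluded.

\section{Interlaced scrambling and digit blocks}

\subsection{The estimator is described digit by digit}

A \emph{box of shape} $\bk\in\Nzero^{ds}$ is a subset of $[0,1)^{ds}$ obtained
by prescribing the first $k_j$ digits of coordinate $j$, for every $j$.  The
points $z_0,\ldots,z_{N-1}\in[0,1)^{ds}$ form a \emph{$(t,m,ds)$-net in base
$b$} if every box of shape $\bk$ with $\abs{\bk}\le M$ contains exactly
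$Nb^{-\abs{\bk}}$ of them.  Digital $(t,m,ds)$-nets are a special case.  We fix
a net and denote the $a$th digit of the $j$th coordinate of $z_n$ by
$z_{n,j,a}$.

For $x\in[0,1)^s$, we say that the $p$th digit of $x_i$ occupies
\emph{position} $(i,p)$.  The positions are divided into $ds$ \emph{strands},
$d$ for each coordinate.  For $j=(i-1)d+h$ with $1\le h\le d$, the $a$th
position of strand $j$ is
\begin{equation}\label{eq:position}
 \bigl(i,\;h+(a-1)d\bigr),\qquad a=1,2,\ldots.
\end{equation}
Take independent uniform random permutations $\pi_{j,w}$ of $\{0,\ldots,b-1\}$,
one for each $j$ and each finite digit string $w$.  Let $Y_n$ be the point
whose $a$th digit in strand $j$ is
\[
 \pi_{j,(z_{n,j,1},\ldots,z_{n,j,a-1})}(z_{n,j,a}).
\]
This is Owen's nested uniform scrambling followed by digit interlacing, that
is, $Y_n=\mathcal D_d(\Pi(z_n))$ in the notation of \cite{Dick2026}.  The
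estimator is
\[
 \IN(f):=\frac1N\sum_{n=0}^{N-1}f(Y_n).
\]
Different digits of one point $Y_n$ come from different permutations, so they
are independent and uniform.  Thus each $Y_n$ is uniform on $[0,1)^s$, and for
$f\in L_2$,
\begin{equation}\label{eq:unbiased}
 \mathbb E\,\IN(f)=I(f),\qquad \mathbb E\bigl[\IN(f)^2\bigr]\le\norm f^2.
\end{equation}

\subsection{Blocks without Walsh functions}

Under Lebesgue measure the digits of $x$ are independent and uniform.  For
$k\ge0$, let $E_{j,k}$ average a function over all digits of strand $j$ after
the first $k$, and put $E_{j,-1}:=0$.  These are commuting orthogonal
projections with $E_{j,k}E_{j,k'}=E_{j,\min(k,k')}$.  Therefore
\[
 \Delta_{\bl}:=\prod_{j=1}^{ds}\bigl(E_{j,\ell_j}-E_{j,\ell_j-1}\bigr),
 \qquad \bl\in\Nzero^{ds},
\]
are mutually orthogonal projections.  Their sum over $\{0,\ldots,L\}^{ds}$
telescopes to $\prod_jE_{j,L}$, which averages over the grid cubes of side
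$b^{-dL}$.  Letting $L\to\infty$ gives the orthogonal expansion
\begin{equation}\label{eq:expansion}
 f=I(f)+\sum_{\bl\ne\boldsymbol0}\Delta_{\bl}f\qquad\text{in }L_2.
\end{equation}

Call a function \emph{balanced} at a position if its average over the $b$
values of the digit in that position is zero, whatever the other digits are.
The \emph{block} $\Delta_{\bl}f$ has two properties.
\begin{enumerate}[label=(\Alph*),leftmargin=2.4em]
\item It depends only on the first $\ell_j$ digits of strand $j$, for
$1\le j\le ds$.
\item If $\ell_j\ge1$, it is balanced at the $\ell_j$th position of strand $j$.
\end{enumerate}
Property (A) is immediate.  For (B), note that averaging over the digit in
question turns both $E_{j,\ell_j}$ and $E_{j,\ell_j-1}$ into $E_{j,\ell_j-1}$.

\section{The variance in terms of the blocks}

\begin{lemma}[Variance bound]\label{lem:variance}
For every $f\in L_2([0,1]^s)$,
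\[
 \Var[\IN(f)]\le b^{ds-1-M}\sum_{\abs{\bl}>M}\norm{\Delta_{\bl}f}^2.
\]
\end{lemma}

\begin{proof}
Put $X_{\bl,n}:=(\Delta_{\bl}f)(Y_n)$.  We claim that
$\mathbb E[X_{\bl,n}X_{\bl',n'}]=0$ if, for some $j$,
\begin{equation}\label{eq:separated}
 \ell_j>\ell'_j
 \qquad\text{or}\qquad
 z_{n,j,a}\ne z_{n',j,a}\ \text{ for some }a<\ell_j.
\end{equation}
Indeed, let $\pi$ be the permutation that produces the $\ell_j$th digit in
strand $j$ of $Y_n$.  It affects no other digit of $Y_n$.  In either case of
\eqref{eq:separated} it produces none of the first $\ell'_j$ digits in strand
$j$ of $Y_{n'}$, so by (A) it does not affect $X_{\bl',n'}$.  Averaging over
$\pi$ with all other permutations fixed gives zero by (B).

By the first case of \eqref{eq:separated} and symmetry, the random variables
$\IN(\Delta_{\bl}f)$ are mutually orthogonal.  By \eqref{eq:unbiased} we may
apply $\IN$ to \eqref{eq:expansion} term by term, and so
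\[
 \Var[\IN(f)]=\sum_{\bl\ne\boldsymbol0}
 \mathbb E\bigl[\IN(\Delta_{\bl}f)^2\bigr].
\]

Let $0<\abs{\bl}\le M$.  All boxes of shape $\bl$ contain equally many points
of the net, and scrambling permutes these boxes.  Hence all patterns of the
digits in (A) occur equally often among the $Y_n$, and
$\IN(\Delta_{\bl}f)=I(\Delta_{\bl}f)=0$.

Let $\abs{\bl}>M$, and put $k_j:=\max(\ell_j-1,0)$, so that
$\abs{\bk}\ge M+1-ds$.  By the second case of \eqref{eq:separated},
$\mathbb E[X_{\bl,n}X_{\bl,n'}]$ vanishes unless $z_{n'}$ lies in the box of
shape $\bk$ containing $z_n$.  That box holds at most
$Nb^{-\min(\abs{\bk},M)}\le Nb^{ds-1-M}$ points.  Each remaining expectation is
at most $\norm{\Delta_{\bl}f}^2$ by Cauchy--Schwarz.  Thus
\[
 \mathbb E\bigl[\IN(\Delta_{\bl}f)^2\bigr]
 =\frac1{N^2}\sum_{n,n'}\mathbb E[X_{\bl,n}X_{\bl,n'}]
 \le b^{ds-1-M}\norm{\Delta_{\bl}f}^2.\qedhere
\]
\end{proof}

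\section{Decay of the blocks}

\subsection{Each balanced digit allows one integration by parts}

\begin{lemma}[Integration by parts]\label{lem:parts}
Let $S$ be a finite set of positions, of which $r_i$ belong to coordinate $i$.
If $g$ is bounded, measurable and balanced at every position in $S$, then, for
every smooth $\varphi$ on $[0,1]^s$,
\[
 \abs{\langle\varphi,g\rangle}
 \le\norm{\partial^{\br}\varphi}\,\norm g\prod_{(i,p)\in S}b^{1-p}.
\]
\end{lemma}

\begin{proof}
We use induction on the size of $S$.  For $S=\emptyset$ this is
Cauchy--Schwarz.  Otherwise choose $(i,p)\in S$ with $p$ largest, and put
$\delta:=b^{1-p}$.  Cut each line parallel to the $i$th axis into the segments
$c\delta\le x_i<(c+1)\delta$, $0\le c<b^{p-1}$.  The $b$ values of the digit at
$(i,p)$ divide a segment $J$ into $b$ translates of one interval, so balance at
$(i,p)$ gives $\int_Jg=0$.

For $x\in J$, let $G(x)$ be the integral of $g$ along $J$ from its left
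endpoint to $x$.  Then $G$ vanishes at both ends of $J$, and
$G^2\le\delta\int_Jg^2$ on $J$.  Integrating over each segment, and then over
the other coordinates, we obtain
\[
 \langle\varphi,g\rangle=-\langle\partial_i\varphi,G\rangle,
 \qquad \norm G\le\delta\norm g.
\]
Any other position in $S$ belongs to another coordinate or precedes $(i,p)$.
The digit there is constant on $J$, and changing it translates $J$ onto another
segment.  The average of $G$ over this digit is therefore an integral of the
corresponding average of $g$, which is zero.  So $G$ is balanced at every
position in $S\setminus\{(i,p)\}$, and the induction hypothesis applied to
$\partial_i\varphi$ and $G$ finishes the proof.
\end{proof}

\subsection{The Sobolev estimate}

For $v\subseteq\{1,\ldots,s\}$, let $f_v$ be $f$ with the variables outside $v$
integrated out; in particular $f_\emptyset=I(f)$.  Write
$\supp\br:=\{i:r_i>0\}$.  As in \cite{Dick2026}, the space $\HH_{s,\alpha}$ is
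the completion of the smooth functions on $[0,1]^s$ in the unanchored norm
\begin{equation}\label{eq:norm}
 \norm f_{\HH_{s,\alpha}}^2
 :=\sum_{\br\in\{0,\ldots,\alpha\}^s}\norm{\partial^{\br}f_{\supp\br}}^2.
\end{equation}

Given $\bl$, select from the $d$ strands of each coordinate $\rho$ strands with
the largest levels $\ell_j$.  Let $\lambda(\bl)$ be the sum of all $\rho s$
selected levels.  The selected strands carry at least the fraction $\rho/d$ of
the total, so $d\lambda(\bl)\ge\rho\abs{\bl}$.

\begin{lemma}[Block decay]\label{lem:decay}
For every $f\in\HH_{s,\alpha}$ and $\bl\in\Nzero^{ds}$,
\[
 \norm{\Delta_{\bl}f}
 \le b^{\rho ds-d\lambda(\bl)}\norm f_{\HH_{s,\alpha}}
 \le b^{\rho ds-\rho\abs{\bl}}\norm f_{\HH_{s,\alpha}}.
\]
\end{lemma}

\begin{proof}
Let $f$ be smooth and put $g:=\Delta_{\bl}f$.  Let $S$ consist of the
$\ell_j$th position of each selected strand $j$ with $\ell_j\ge1$.  By (B), $g$
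is balanced at these positions, and by \eqref{eq:position} each of them
satisfies $1-p\le d-d\ell_j$.  The number $r_i$ of them in coordinate $i$ is at
most $\rho\le\alpha$.  If $r_i=0$, then all $d$ levels of coordinate $i$
vanish, and by (A) $g$ does not depend on $x_i$.  Since $\Delta_{\bl}$ is an
orthogonal projection, Lemma~\ref{lem:parts} gives
\[
 \norm g^2=\langle f,g\rangle=\langle f_{\supp\br},g\rangle
 \le b^{\rho ds-d\lambda(\bl)}\norm{\partial^{\br}f_{\supp\br}}\,\norm g.
\]
By \eqref{eq:norm}, this proves the lemma for smooth $f$.  Squaring and summing
over $\bl$ shows that $\norm f\le C\norm f_{\HH_{s,\alpha}}$.  Hence Cauchy
sequences for \eqref{eq:norm} converge in $L_2$, and the estimate passes to the
completion.
\end{proof}

\section{The main theorem}\label{sec:main}

\begin{theorem}[Dick's variance bound]\label{thm:main}
Let $\IN$ be the order-$d$ scrambled and interlaced estimator of any
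$(t,m,ds)$-net in base $b$.  For every $f\in\HH_{s,\alpha}$,
\[
 \Var[\IN(f)]\le C_{b,s,\alpha,d}\,\norm f_{\HH_{s,\alpha}}^2\,
 b^{-(2\rho+1)M}(M+2)^{ds-1},
\]
where
$C_{b,s,\alpha,d}:=b^{(2\rho+1)ds-1}\sum_{n\ge1}n^{ds-1}b^{-2\rho n}<\infty$.
\end{theorem}

\begin{proof}
For $n\ge1$, at most $(M+n+1)^{ds-1}\le(M+2)^{ds-1}n^{ds-1}$ indices $\bl$
satisfy $\abs{\bl}=M+n$.  Lemmas~\ref{lem:variance} and~\ref{lem:decay}
therefore give
\[
 \Var[\IN(f)]\le b^{ds-1-M}\,\norm f_{\HH_{s,\alpha}}^2
 \sum_{n\ge1}(M+2)^{ds-1}n^{ds-1}\,b^{2\rho(ds-M-n)}.\qedhere
\]
\end{proof}

Because the estimator is unbiased, taking square roots gives the error rate.

\begin{corollary}[Root mean square error]
For fixed $b,s,d,\alpha,t$, the root mean square error of $\IN$ on the unit
ball of $\HH_{s,\alpha}$ is $O(N^{-\rho-1/2}(\log N)^{(ds-1)/2})$.
\end{corollary}

\section{The logarithm is unnecessary for
\texorpdfstring{$d>\alpha$}{d > alpha}}\label{sec:nolog}

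When $d>\alpha$, Lemma~\ref{lem:decay} gives faster decay for smoothness
$\alpha+1$ than for $\alpha$.  A standard Littlewood--Paley argument turns this
into an improvement of Theorem~\ref{thm:main}.  We use two textbook facts.
There is a bounded extension operator $H^\alpha(0,1)\to H^\alpha(\mathbb R)$
between the usual Sobolev spaces \cite[Chapter~5]{AdamsFournier}, and the norm
of a tensor product of bounded Hilbert space operators is the product of their
norms.  The constants implied by $\lesssim$ depend only on $b,s,\alpha,d$.

\begin{proposition}[Bound without a logarithm]\label{prop:nolog}
If $d>\alpha$, then in the setting of Theorem~\ref{thm:main},
\[
 \Var[\IN(f)]\lesssim b^{-(2\alpha+1)M}\norm f_{\HH_{s,\alpha}}^2.
\]
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:variance} it suffices to show that
\begin{equation}\label{eq:square-sum}
 \sum_{\bl\in\Nzero^{ds}}b^{2\alpha\abs{\bl}}\norm{\Delta_{\bl}f}^2
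 \lesssim\norm f_{\HH_{s,\alpha}}^2.
\end{equation}

First let $s=1$.  Sort the levels as $\ell_{(1)}\ge\cdots\ge\ell_{(d)}$, and
put $k:=\abs{\bl}$ and $w:=\ell_{(1)}-\ell_{(d)}$.  Then
\begin{equation}\label{eq:spread}
 d\lambda(\bl)-\alpha k
 =\sum_{h\le\alpha<h'}\bigl(\ell_{(h)}-\ell_{(h')}\bigr)\ge w.
\end{equation}
Since $\norm f\lesssim\norm f_{\HH_{1,\alpha}}$, the function $f$ has an
extension $F$ with
$\norm F_{H^\alpha(\mathbb R)}\lesssim\norm f_{\HH_{1,\alpha}}$.  Write
$F=\sum_{n\ge0}F_n$ by restricting its Fourier transform to $\abs\xi<1$ for
$n=0$, and to $b^{n-1}\le\abs\xi<b^n$ for $n\ge1$.  Let $\varphi_n$ be the
restriction of the smooth function $F_n$ to $[0,1]$, and put
$c_n:=b^{\alpha n}\norm{F_n}_{L_2(\mathbb R)}$.  Plancherel's theorem gives
\[
 \sum_nc_n^2\lesssim\norm f_{\HH_{1,\alpha}}^2,
 \qquad
 \norm{\varphi_n^{(r)}}\lesssim b^{(r-\alpha)n}c_n\quad(0\le r\le\alpha+1).
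\]
We bound $\norm{\Delta_{\bl}\varphi_n}$ in three ways: by $\norm{\varphi_n}$,
by Lemma~\ref{lem:decay} with smoothness $\alpha+1$, and by
Lemma~\ref{lem:decay} with smoothness $\alpha$ together with
\eqref{eq:spread}.  This yields
\[
 b^{\alpha k}\norm{\Delta_{\bl}\varphi_n}
 \lesssim c_n\min\bigl(b^{\alpha(k-n)},\,b^{n-k},\,b^{-w}\bigr)
 \le c_n\,b^{-(\abs{k-n}+w)/2}.
\]
Summing over $n$ and applying Cauchy--Schwarz, we get
\[
 b^{2\alpha k}\norm{\Delta_{\bl}f}^2
 \lesssim b^{-w}\sum_nc_n^2\,b^{-\abs{k-n}/2}.
\]
An index $\bl$ is determined by $k$ and the differences $\ell_h-\ell_1$, so at
most $(2w+1)^{d-1}$ indices share given values of $k$ and $w$.  Summation over
$k$ and $w$ proves \eqref{eq:square-sum} for $s=1$.

Thus $Tf:=(b^{\alpha\abs{\bl}}\Delta_{\bl}f)_{\bl}$ defines a bounded operator
from $\HH_{1,\alpha}$ to $\ell_2(\Nzero^d;L_2[0,1])$.  For general $s$, both
$\Delta_{\bl}$ and the inner product belonging to \eqref{eq:norm} factor on
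products of univariate functions.  For a polynomial $f$, the left side of
\eqref{eq:square-sum} is therefore
$\norm{T^{\otimes s}f}^2\le\norm T^{2s}\norm f_{\HH_{s,\alpha}}^2$.
Polynomials are dense in $\HH_{s,\alpha}$, and each finite partial sum in
\eqref{eq:square-sum} is continuous in $f$, so \eqref{eq:square-sum} holds for
all $f\in\HH_{s,\alpha}$.
\end{proof}

For bounded $t$ and $d>\alpha$, the root mean square error is thus
$O(N^{-\alpha-1/2})$.  This is the optimal order for randomized cubature in the
mixed Sobolev space, and Ullrich \cite[Theorem~2]{Ullrich} attained it with a
randomized Frolov rule.  Heinrich, Hickernell and Yue \cite{HHY} obtained
optimal rates for ordinary scrambled nets in Haar wavelet spaces, whose norms
are weighted sums like that in \eqref{eq:square-sum}.  We are not aware of an
earlier statement of Proposition~\ref{prop:nolog}.

\end{document}
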